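# HOW OFTEN CAN THE BOOTSTRAP BE RIGHT FOR HEAVY-TAILED DISTRIBUTIONS?

Claude

*Autonomous unpublished manuscript*

Hall proved that the bootstrap distribution of a sample mean, after a data-dependent change of location and scale, can converge in probability to only three nondegenerate types: normal, Poisson with unit mean, and its reflection. We determine how far "in probability" can be relaxed. For every nondegenerate law $G$ we find the exact maximum, over sampling distributions, of the upper limiting probability that the bootstrap distribution is close to the type of $G$. Outside Hall's three types this is at most $1/e$, and $1/e$ is attained. We also find the exact maxima under logarithmic averaging over the sample size, where $0.2036\ldots$ replaces $1/e$. Finally, suppose that along some sequence of sample sizes, with limiting probability above $1/e$, the sample is nonconstant and its bootstrap uniformly approximates the true distribution of the mean. Then the mean is asymptotically normal along that sequence. This constant too is sharp.

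*Key words and phrases.* Bootstrap, domain of attraction, entropy, heavy tail, Poisson distribution, ties for the maximum.

## 1. Introduction

The circumstances in which the bootstrap of a mean succeeds with probability tending to one are well understood. Giné and Zinn [9], Csörgő and Mason [5] and Hall [11] showed that the population must be attracted to the normal law. Mammen [13] and del Barrio, Matrán and Cuesta-Albertos [7] gave versions for triangular arrays. Hall allowed location and scale to be arbitrary functions of the data. He found exactly two further limits, a unit Poisson law and its reflection, which arise from slowly varying tails. In other cases the bootstrap distribution may have a random limit [1, 6, 12].

These theorems leave open whether the bootstrap could have some other shape, or be right about a nonnormal mean, for 99% of samples. We show that it cannot, and find the best constants. Throughout, the observations are real, independent and identically distributed, the resample has the size of the sample, and scale factors are positive.

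1. For each nondegenerate $G$ there is an explicit formula for the largest probability with which the bootstrap can approach the type of $G$ along a subsequence of sample sizes. It is at most $1/e$ unless $G$ has one of Hall's three types. The value $1/e$ is attained by a normal law convolved with a unit Poisson law. [Theorem 2.1 and Remark 2.1.]
2. There is also an exact formula for logarithmic averages over the sample size. Outside Hall's types its largest value is $0.2036\ldots$, attained by the Poisson law with mean 2. For a suitable population, that shape occurs with probability above $0.199$ at every large sample size. [Theorem 2.2 and Remark 2.3.]
3. A normal shape cannot persist with positive probability at all large sample sizes unless the population is attracted to the normal law. The unit Poisson shape has no such rigidity. [Theorem 2.2 and Remark 2.4.]
4. If the bootstrap of a nonconstant sample matches the true law of the mean with limiting probability above $1/e$, then the mean is asymptotically normal. This holds even if the location and scale of the bootstrap may be corrected, and even if the population changes with the sample size. The constant cannot be lowered. [Theorem 2.3.]

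The main difficulty is that the scale is chosen from the data, so that one shape may arise at many different scales. We control this with an entropy inequality, which bounds the chance that independent observations form a dilate of a given finite configuration.

Let $X_1,X_2,\dots$ be independent copies of $X$, with nondegenerate distribution $F$. Put $S_n=\sum_{i\le n}X_i=n\bar X$ and $V^2=\sum_{i\le n}(X_i-\bar X)^2$. Let $S_n^*$ be the sum of $n$ draws with replacement from $X_1,\dots,X_n$. Write $H_n$ for the distribution function of $S_n$, and $\hat H_n$ for that of $S_n^*$ given the sample. Two laws have the same *type* if an increasing affine map carries one to the other. The supremum norm is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function.

## 2. Results

For nondegenerate $G$, let $D_n(G)$ be the infimum, over $A\in\mathbb R$ and $B>0$, of the Lévy distance between $\hat H_n(A+B\,\cdot)$ and $G$. Put $p_n(\varepsilon)=P\{D_n(G)<\varepsilon\}$ and

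$$\underline\pi(F,G)=\lim_{\varepsilon\downarrow0}\liminf_{n}p_n(\varepsilon),\qquad \overline\pi(F,G)=\lim_{\varepsilon\downarrow0}\limsup_{n}p_n(\varepsilon),$$

$$\pi_{\log}(F,G)=\lim_{\varepsilon\downarrow0}\limsup_{m}\frac1{\log m}\sum_{n\le m}\frac{p_n(\varepsilon)}n .$$

Then $\underline\pi\le\pi_{\log}\le\overline\pi$. Theorem 2.1 of [11] says that $\underline\pi(F,G)=1$ in exactly two situations. Either $G$ is normal and $F$ is in its domain of attraction, or $G$ has the type of a unit Poisson law (or its reflection) and the right (or left) tail of $F$ is slowly varying and dominates the other.

Call a nondegenerate $G$ *elementary* if it has the type of

$$\sigma Z+a_1N_1+\dots+a_dN_d. \tag{2.1}$$

Here $\sigma\ge0$, $0\le d<\infty$, and the $a_j$ are distinct and nonzero. The variables are independent, $Z$ is standard normal, and $N_j$ is Poisson with positive *integer* mean $k_j$. We normalize so that $\sigma^2+\sum k_ja_j^2=1$, and put $k=\sum k_j$. Define

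$$w(k)=\frac{k^ke^{-k}}{k!},\qquad w_G=\prod_{j=1}^dw(k_j),$$

$$\beta_k=\sup_{\lambda>0}\frac{\lambda^k}{k!\,(e^\lambda-1)},\qquad \gamma_k=\sup_{0<q<1}\frac{(1-q)^k}{k\log(1/q)}.$$

**THEOREM 2.1.** *For every nondegenerate $G$,*

$$\max_F\overline\pi(F,G)=\begin{cases}w_G,&G\text{ elementary},\ \sigma>0,\\ \beta_k\,w_G/w(k),&G\text{ elementary},\ \sigma=0,\\ 0,&\text{otherwise.}\end{cases}\tag{2.2}$$

*The upper bound is uniform: $\lim_{\varepsilon\downarrow0}\limsup_n\sup_Fp_n(\varepsilon)$ has the same value.*

**REMARK 2.1.** The sequence $w(k)$ decreases from $w(1)=1/e$. The ratio $w_G/w(k)$ is a multinomial probability, so it is at most 1. Also $\beta_1=1$ and $\beta_2=0.3238\ldots$. The maximizer defining $\beta_{k+1}$ satisfies $\lambda=(k+1)(1-e^{-\lambda})<k+1$, whence $\beta_{k+1}<\beta_k$. Therefore

$$\overline\pi(F,G)>1/e\quad\Longrightarrow\quad G\text{ has one of Hall's three types}.$$

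The maximum (2.2) equals $1/e$ precisely when $\sigma>0$ and $k=1$.

**REMARK 2.2.** A normal component fixes the scale, and prescribed numbers of outliers must then fall at prescribed places. This explains $w_G$, a value which the random limits in [6] would lead one to expect. Without a normal component, a sample containing no outlier at one scale has another chance at the next. This raises $w(k)$ to $\beta_k$.

We turn now to the whole sequence of sample sizes.

**THEOREM 2.2.** (i) *For every nondegenerate $G$,*

$$\max_F\pi_{\log}(F,G)=\begin{cases}1,&G\text{ normal},\\ \gamma_k\,w_G/w(k),&G\text{ elementary},\ \sigma=0,\\ 0,&\text{otherwise.}\end{cases}$$

*In the first two cases some maximizing $F$ has $\underline\pi(F,G)>0$.*

(ii) *If $\underline\pi(F,\Phi)>0$, then $F$ is in the domain of attraction of the normal law, and so $\underline\pi(F,\Phi)=1$.*

(iii) *If $\pi_{\log}(F,G)>0$ for a nonnormal $G$, then $E|X|^\delta=\infty$ for every $\delta>0$.*

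**REMARK 2.3.** The $\gamma_k$ decrease, with $\gamma_1=1$ and $\gamma_2=0.2036\ldots$. Let $c^*$ be the supremum of $\underline\pi(F,G)$ over all $F$ and all $G$ outside Hall's types. The theorem and a calculation in its proof give

$$0.199<c^*<0.2037. \tag{2.3}$$

We do not determine $c^*$ exactly.

**REMARK 2.4.** Part (ii) has no analogue for the unit Poisson law $G$. For each $q<1$ the proof gives an $F$ with $\underline\pi(F,G)\ge q$ whose tail is not slowly varying. Hall's division into light and extremely heavy tails nevertheless survives. By (ii) and (iii), a population which has a moment of positive order but is not attracted to the normal law has $\underline\pi(F,G)=0$ for every nondegenerate $G$.

Our last theorem compares the bootstrap with the true distribution. Define the pseudometric

$$\rho(H,H')=\inf_{A\in\mathbb R,\,B>0}\|H(A+B\,\cdot)-H'\|.$$

Let $\Delta_n=\rho(\hat H_n,H_n)$, with the convention that $\Delta_n=1$ for a constant sample. Thus $\Delta_n$ is the error left after the best correction of location and scale. The sets $\{\Delta_n<t\}$ are projections of Borel sets, so $\Delta_n$ is measurable on the completed probability space.

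**THEOREM 2.3.** (i) *Let $n\to\infty$ along any sequence, let $F$ depend on $n$ in any way, and let $\varepsilon_n\to0$. If*

$$\liminf P(\Delta_n\le\varepsilon_n)>1/e,$$

*then along that sequence $\rho(H_n,\Phi)\to0$, and $\Delta_n\to0$ in probability.*

(ii) *There is a fixed $F$, with mean zero and all absolute moments of order below 2, for which the following holds along some sequence of sample sizes. The normalized sum has a nondegenerate nonnormal limit, and yet, for some $\varepsilon_n\to0$,*

$$P\{\|\hat H_n(S_n+\cdot)-H_n\|\le\varepsilon_n\}\to1/e .$$

(iii) *If a fixed $F$ is not in the domain of attraction of the normal law, there is $\varepsilon>0$ such that, for infinitely many $n$, every sample has $\Delta_n\ge\varepsilon$.*

**REMARK 2.5.** In the necessity part of Mammen's theorem [13] for identically distributed rows, success is required with probability tending to one. Part (i) lowers this to any level above $1/e$. Part (ii) shows that the ordinary bootstrap, with no correction, attains $1/e$. Part (i) is not immediate from Theorem 2.1, which places no restriction on the unit Poisson shape.

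## 3. Proofs

We use three classical results [10]. The first is the convergence of types theorem. The second is Lévy's criterion: a nondegenerate $Y$ is attracted to the normal law if and only if $x^2P(|Y|>x)/E\min(Y^2,x^2)\to0$.

The third concerns $n$ independent copies of a variable $Y_n$ with median zero. Suppose their sum, suitably centred, converges to an infinitely divisible law with normal variance $\sigma^2$ and Lévy measure $\nu$. Then

$$nP(Y_n\in C)\to\nu(C),\qquad n\operatorname{var}(Y_n\mathbf 1_{\{|Y_n|\le h\}})\to\sigma^2+\int_{|x|\le h}x^2\,d\nu, \tag{3.1}$$

for $\nu$-continuity sets $C$ bounded away from zero and for $h>0$ with $\nu\{\pm h\}=0$. The summands are automatically infinitesimal, by symmetrization.

The *profile* of a vector is the pair of sequences formed by its positive entries and its negative entries, each arranged by decreasing modulus and padded with zeros. The profile of a nonconstant sample means that of $u_i=(X_i-\bar X)/V$.

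The set of all pairs $\alpha$ of such ordered sequences with $\sum\alpha_i^2\le1$ is compact under coordinatewise convergence. Here infinitely many nonzero terms are allowed, and sums run over both sequences. Let $G_\alpha$ be the law with characteristic function

$$\exp\Big\{-\tfrac12\sigma^2t^2+\sum_j(e^{it\alpha_j}-1-it\alpha_j)\Big\},\qquad \sigma^2=1-\sum\alpha_j^2 .$$

It has mean zero and unit variance, and its Lévy measure counts the nonzero $\alpha_j$. Hence different $\alpha$ give different types, and $G_\alpha$ is elementary exactly when $\alpha$ has finitely many nonzero terms.

**LEMMA 3.1.** *Consider deterministic samples whose sizes tend to infinity. If their profiles converge to $\alpha$, the bootstrap law of $(S_n^*-S_n)/V$ converges to $G_\alpha$. Conversely, if $D_n(G)\to0$ for a nondegenerate $G$, then $G$ has the type of some $G_\alpha$, and the profiles converge to $\alpha$.*

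**PROOF.** The characteristic function of $(S_n^*-S_n)/V$ is $(1+z_n/n)^n$, where

$$z_n=-\tfrac12t^2+\sum_j\big(e^{itu_j}-1-itu_j+\tfrac12t^2u_j^2\big).$$

The $j$th entry of either half of the profile contributes at most $|t|^3j^{-3/2}$ in modulus. Dominated convergence gives the first assertion. For the second, the samples are eventually nonconstant, and by convergence of types every limit point $\alpha$ of their profiles has $G_\alpha$ of the type of $G$. There is only one such $\alpha$. □

It is convenient to centre at a constant. Let $Y_i$ be $X_i$ minus a median of $F$, let $Y$ be a generic $Y_i$, and put $M_n=\max_{i\le n}|Y_i|$. Let $E_n(\varepsilon)$ be the event that $D_n(G)<\varepsilon$, at most $2n/3$ of $Y_1,\dots,Y_n$ are positive, and at most $2n/3$ are negative. Then $P\{E_n(\varepsilon)\}=p_n(\varepsilon)+o(1)$, uniformly in $F$. On this event the Cauchy–Schwarz inequality gives $n\bar Y^2\le\frac23\sum Y_i^2$, so

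$$V^2\le\sum Y_i^2\le3V^2,\qquad n\bar Y^2\le2V^2. \tag{3.2}$$

In particular $Y_i/V=u_i+O(n^{-1/2})$. Lemma 3.1 now has two consequences. If $G$ has the type of no $G_\alpha$, then $E_n(\varepsilon)$ is empty for small $\varepsilon$ and large $n$. If $G$ has the type of $G_\alpha$, then:

**(3.3)** As $\varepsilon\to0$ and $n\to\infty$, each coordinate of the profile of $(Y_i/V)_{i\le n}$ tends to that of $\alpha$, uniformly on $E_n(\varepsilon)$ and in $F$.

The next lemma shows that freedom of scale does not help $k$ observations to form a given configuration. Its case $k=d=2$ follows from the Motzkin–Straus theorem [14]. Entropy has been applied to maximization problems of this kind by Chao and Yu [4].

**LEMMA 3.2.** *Let $\xi_1,\dots,\xi_k$ be independent, identically distributed and nonzero. The probability that, for some $t>0$, each $ta_j$ occurs exactly $k_j$ times among them is at most*

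$$\frac{k!}{\prod k_j!}\prod_j\Big(\frac{k_j}k\Big)^{k_j}=\frac{w_G}{w(k)}.$$

**PROOF.** We may assume $k\ge2$. On the event in question each $\xi_i$ is one of finitely many fixed multiples of another, so almost surely all of them are atoms of their law. With $p(x)=P(\xi_1=x)$, the probability is therefore

$$\frac{k!}{\prod k_j!}\sum_tf_t,\qquad f_t=\prod_jp(ta_j)^{k_j}.$$

It suffices to bound the sum $s$ of any finite set of positive terms $f_t$.

Let $T$ take the corresponding values $t$ with probabilities $f_t/s$. Let $W$ be independent of $T$, with $P(W=a_j)=k_j/k$. Write Ent for Shannon entropy and $I$ for mutual information. Since $\sum_x p(x)\le1$, Gibbs' inequality gives

$$\log s=\operatorname{Ent}(T)+kE\log p(TW)\le\operatorname{Ent}(T)-k\operatorname{Ent}(TW).$$

We claim that

$$\operatorname{Ent}(TW)-\operatorname{Ent}(W)=I(T;TW)\ge\operatorname{Ent}(T)/k. \tag{3.4}$$

This yields $\log s\le-k\operatorname{Ent}(W)=\sum k_j\log(k_j/k)$, as required.

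We prove (3.4) for every positive $T$ with finitely many values, by induction on their number. It is trivial for constant $T$. Otherwise let $t$ be the largest value, and put $J=\mathbf 1_{\{T=t\}}$, $a_*=\min|a_j|$ and $a^*=\max|a_j|$. The event $|TW|=ta^*$ forces $J=1$, and has probability at least $1/k$ given $J=1$. The event $|TW|<ta_*$ forces $J=0$, and has probability at least $1/k$ given $J=0$.

From $TW$ and independent randomness we can thus form a variable which, given either value of $J$, reveals $J$ with probability exactly $1/k$ and is otherwise blank. By the data processing inequality, $I(J;TW)\ge\operatorname{Ent}(J)/k$. The chain rule and the induction hypothesis give

$$\begin{aligned}I(T;TW)&=I(J;TW)+P(J=0)\,I(T;TW\mid J=0)\\&\ge k^{-1}\{\operatorname{Ent}(J)+P(J=0)\operatorname{Ent}(T\mid J=0)\}=k^{-1}\operatorname{Ent}(T).\qquad\square\end{aligned}$$

We also need two bounds on ties for a discrete maximum, a subject studied in [2, 3, 8].

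**LEMMA 3.3.** *Let $J_1,J_2,\dots$ be independent and identically distributed in $\mathbb Z\cup\{-\infty\}$. Let $\tau_{n,k}$ be the probability that $\max_{i\le n}J_i$ is finite and attained exactly $k$ times. Uniformly in the law of $J_1$,*

$$\tau_{n,k}\le\beta_k+o(1),\qquad \sum_{n\le m}\frac{\tau_{n,k}}n\le\gamma_k\log m+2 .$$

**PROOF.** With $p_c=P(J_1=c)$ and $q_c=P(J_1\ge c)$,

$$\tau_{n,k}=\sum_{c\in\mathbb Z}\binom nkp_c^k(1-q_c)^{n-k}. \tag{3.5}$$

For $n>k$, divide a nonzero term by $P(\max J_i=c)=(1-q_c+p_c)^n-(1-q_c)^n$. With $\lambda=np_c/(1-q_c)$, the ratio is at most

$$\frac{\lambda^k}{k!\{(1+\lambda/n)^n-1\}}.$$

These functions extend continuously to $[0,\infty]$ and decrease to $\lambda^k/\{k!(e^\lambda-1)\}$. The convergence is uniform by Dini's theorem, which proves the first bound.

For the second, the negative binomial series gives, when $p_c>0$,

$$\sum_{n\ge k}\frac1n\binom nkp_c^k(1-q_c)^{n-k}=\frac1k\Big(\frac{p_c}{q_c}\Big)^k\le\gamma_k\log\frac{q_c}{q_{c+1}}. \tag{3.6}$$

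The values of $c$ with $q_{c+1}\ge1/m$ therefore contribute at most $\gamma_k\log m$. At most one $c$ has $q_c\ge1/m>q_{c+1}$, and it contributes at most 1. The remaining values have total probability at most $1/m$. They contribute at most $n/m$ to $\tau_{n,k}$, and so at most 1 to the sum. □

Next we show that a normal component makes the scale nonrandom.

**LEMMA 3.4.** *Let $G$ be elementary with $\sigma>0$. Let $m\to\infty$ along any sequence, let $\varepsilon_m\to0$, and let $F$ depend on $m$. There are constants $s_m>0$ and $\delta_m\to0$ such that*

$$\max_{m\le n\le2m}P\Big\{E_n(\varepsilon_m),\ \Big|\frac V{s_m\sqrt n}-1\Big|>\delta_m\Big\}\to0 .$$

**PROOF.** All estimates are uniform in $m\le n\le2m$. By (3.3) there are $\eta_m\to0$ such that, on $E_n(\varepsilon_m)$, the $k$ largest $Y_i^2/V^2$ have sum within $\eta_m$ of $1-\sigma^2$, and each of the others is at most $\eta_m$. Choose $r=r_m\to\infty$ with $r\eta_m\to0$ and $r^2/m\to0$. Then on $E_n(\varepsilon_m)$,

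$$\text{any }3r\text{ or fewer of the }Y_i^2/V^2\text{ have sum at most }1-\sigma^2+o(1). \tag{3.7}$$

If $mP(Y\ne0)\le r$, then with probability tending to one at most $3r$ of the $Y_i$ are nonzero. In that case (3.7) contradicts (3.2). So $P\{E_n(\varepsilon_m)\}\to0$ along such $m$, and any $s_m$ will do.

Otherwise choose $y>0$ with $mE\min(Y^2/y^2,1)=r$. Let $\tilde Y_i$ be $Y_i$ clipped to $[-y,y]$, and let $s^2$ be its variance. Write $\tilde\mu$ for the average of $\tilde Y_1,\dots,\tilde Y_n$, and $\tilde V^2=\sum(\tilde Y_i-\tilde\mu)^2$.

A variable with median zero has variance at least half its second moment, so $ms^2\ge ry^2/2$. By Chebyshev's inequality, $\tilde V^2/(ns^2)\to1$ in probability, and with probability tending to one at most $3r$ observations are clipped. Clipping is a contraction, so $\tilde V\le V$ and hence $y/V\to0$ in probability.

On $E_n(\varepsilon_m)$, these facts and (3.7) give

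$$\sum Y_i^2-\sum\tilde Y_i^2=\sum(Y_i^2-y^2)_+=\{1-\sigma^2+o_p(1)\}V^2 .$$

By (3.2), $\sqrt n|\bar Y|\le\sqrt2\,V$ and $\sqrt n|\bar Y-\tilde\mu|=O_p(r/\sqrt n)V$. Thus $n\bar Y^2-n\tilde\mu^2=o_p(1)V^2$. It follows that $\tilde V^2=\{\sigma^2+o_p(1)\}V^2$ on $E_n(\varepsilon_m)$. Take $s_m=s/\sigma$. □

**LEMMA 3.5.** *Let $\hat H_n^{(i)}$ be the bootstrap distribution function conditional on index $i$ not being drawn. Then $n^{-1}\sum_i\|\hat H_n^{(i)}-\hat H_n\|\to0$, uniformly over all samples.*

**PROOF.** Fix a sample with $n\ge2$. Let $\chi_i$ indicate that $i$ is not drawn, so that $E\chi_i\ge1/4$. The $\chi_i$ are exchangeable with nonpositive covariances, so their covariance matrix has norm at most 1. Hence every resampling event $C$ satisfies $\sum_i\operatorname{cov}(\mathbf 1_C,\chi_i)^2\le1/4$, and

$$n^{-1}\sum_i|P(C\mid\chi_i=1)-P(C)|\le2n^{-1/2}.$$

Apply this to $\{S_n^*\le x\}$ and $\{S_n^*<x\}$, where $x$ runs through the quantiles of $\hat H_n$ of orders $1/l,\dots,(l-1)/l$. By monotonicity the average in the lemma is at most $1/l+4ln^{-1/2}$, for every $l$. □

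**PROOF OF THEOREM 2.1.** We may assume that $G=G_\alpha$. The upper bounds below are uniform in $F$.

Given disjoint sets $C_1,\dots,C_d$ and $n$ independent, identically distributed variables, the probability that each $C_j$ contains exactly $k_j$ of them is greatest when $C_j$ has probability $k_j/n$. It is therefore at most

$$\prod_{j\le d}w(k_j)+o(1). \tag{3.8}$$

(i) *Infinitely many nonzero $\alpha_i$.* Let $a^*=\max|\alpha_i|$. Choose $d$ distinct nonzero values $a_j$ from $\alpha$ with $|a_j|<a^*$, and let $k_j$ be their multiplicities. Surround the points $a_j/a^*$ by disjoint closed intervals in $(-1,1)$ which contain neither zero nor any other value $\alpha_i/a^*$.

By (3.3), for small $\varepsilon$ and large $n$, the event $E_n(\varepsilon)$ requires exactly $k_j$ of the $Y_i/M_n$ to lie in the $j$th interval. It also requires $M_n$ to be attained a bounded number of times. Given $M_n$ and the set of indices attaining it, the other observations are independent and identically distributed. So (3.8) gives $P\{E_n(\varepsilon)\}\le e^{-d}+o(1)$, and $d$ is arbitrary.

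(ii) *Elementary $G$ with $\sigma>0$: upper bound.* Take any sequence of sample sizes and populations, and any $\varepsilon_n\to0$. By (3.3) and Lemma 3.4, outside an event of vanishing probability, $E_n(\varepsilon_n)$ requires exactly $k_j$ of the $Y_i/(s_n\sqrt n)$ to lie in a small fixed interval about $a_j$, for each $j$. Now (3.8) gives the bound $w_G$.

(iii) *Elementary $G$ with $\sigma=0$: upper bound.* Let $\mathbf a$ be the unit vector in $\mathbb R^k$ listing each $a_j$ exactly $k_j$ times. Let $\mathcal P_\delta$ be the set of nonzero vectors which, after division by their length, are at distance at most $\delta$ from a permutation of $\mathbf a$. Define

$$\kappa(\delta,L)=\sup_\mu\mu^{\otimes k}(\mathcal P_\delta),$$

where $\mu$ runs over probability measures on $\{1\le|y|\le e^L\}$. These measures form a weakly compact set, and the sets $\mathcal P_\delta$ are relatively closed and decrease to $\mathcal P_0$. The portmanteau theorem and Lemma 3.2 thus give

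$$\lim_{\delta\downarrow0}\kappa(\delta,L)\le w_G/w(k). \tag{3.9}$$

Put $R=1+\log(\max|a_j|/\min|a_j|)$, and fix $L>R$ and $\delta>0$. By (3.3), for small $\varepsilon$ and large $n$ the following hold on $E_n(\varepsilon)$:

- the $k$ values $Y_i$ of largest modulus form a vector in $\mathcal P_\delta$;
- their logarithmic moduli span an interval of length at most $R$;
- every other logarithmic modulus lies more than $L$ below that interval.

Let $\theta$ be uniform on $[0,L)$ and independent of the data. Give $Y_i$ the label $J_i=\lfloor(\log|Y_i|-\theta)/L\rfloor$, with $J_i=-\infty$ if $Y_i=0$. For a sample in $E_n(\varepsilon)$, with probability at least $1-R/L$ the highest label is carried by precisely those $k$ observations.

Given $\theta$ and all the labels, the observations with a common finite label are independent and identically distributed on a dilate of $\{1\le|y|\le e^L\}$. Writing $\tau_{n,k}(\theta)$ for the tie probability of the labels given $\theta$, we obtain

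$$(1-R/L)\,P\{E_n(\varepsilon)\}\le\kappa(\delta,L)\,E\tau_{n,k}(\theta). \tag{3.10}$$

Apply the first bound of Lemma 3.3. Let $n\to\infty$, $\varepsilon\to0$, $\delta\to0$ and $L\to\infty$, in that order, and use (3.9). The result is $\beta_kw_G/w(k)$.

(iv) *Attainment when $\sigma>0$.* If $d=0$, any $F$ with finite variance will do. Otherwise we construct $X=\sum_{l\ge0}\xi_l$, with independent, bounded, centred terms. Let $\xi_0$ be a random sign and $n_0=k$. Given the earlier terms, let $v_{l-1}$ be the variance of their sum, and put

$$c_l=(n_lv_{l-1})^{1/2}/\sigma,\qquad \xi_l=c_l(\zeta_l-E\zeta_l).$$

Here $\zeta_l$ equals $a_j$ with probability $k_j/n_l$, and is otherwise zero. For $p<2$ the $L^p$ norm of $\xi_l$ tends to zero as $n_l\to\infty$. We can therefore choose $n_l>n_{l-1}$ so large that

$$\|\xi_l\|_{L^{2-1/l}}\le2^{-l}/n_{l-1},\qquad|\xi_0+\dots+\xi_{l-1}|\le c_l/l .$$

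The series then converges in $L^p$ for every $p<2$, and $EX=0$.

For $n=n_l$, separate the earlier, current and later terms:

$$X_i/c_l=U_i+(\zeta_{l,i}-E\zeta_l)+R_i .$$

We have $|U_i|\le1/l$, $EU_i=0$, $nEU_i^2=\sigma^2$ and $E\sum_{i\le n}|R_i|\le2^{-l}$. Thus $\sum U_i$ is asymptotically $N(0,\sigma^2)$, and $\sum U_i^2\to\sigma^2$ in probability. By the Poisson limit theorem, $S_n/c_l$ converges in law to $G_\alpha$.

Let $\Omega_l$ be the event that each $a_j$ occurs exactly $k_j$ times among the $\zeta_{l,i}$. Then $P(\Omega_l)\to w_G$. Conditionally on $\Omega_l$, we have $V/c_l\to1$ and the profile tends to $\alpha$, both in probability. Lemma 3.1 gives $\overline\pi(F,G)\ge w_G$. Since $G_\alpha$ is continuous, it also gives

$$\|\hat H_{n_l}(S_{n_l}+\cdot)-H_{n_l}\|\to0\quad\text{in probability, conditionally on }\Omega_l. \tag{3.11}$$

(v) *Attainment when $\sigma=0$.* Let $J$ be an unbounded variable with nonnegative integer values, and put $Q(j)=P(J>j)$. Define $b_0=1$ and $b_j=b_{j-1}/Q(j)$. Take

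$$X=b_JW,\qquad P(W=a_j)=k_j/k,$$

with $W$ independent of $J$.

Let $J^*$ be the largest value of $J$ in the sample. Then $P\{nQ(J^*)>x\}\le e^{-x}$. The observations with $J_i<J^*$ therefore satisfy

$$\sum X_i^2/b_{J^*}^2\le nQ(J^*)^2\to0\quad\text{in probability}.$$

With probability $\tau_{n,k}w_G/w(k)$, exactly $k$ observations have $J_i=J^*$ and their values of $W$ form a permutation of $\mathbf a$. By Lemma 3.1, for every $\varepsilon>0$,

$$p_n(\varepsilon)\ge\tau_{n,k}\,w_G/w(k)-o(1). \tag{3.12}$$

For $k=1$ the maximum 1 is attained by Hall's theorem. For $k\ge2$, let $\lambda$ attain $\beta_k$. Choose $n_l$ with $\sum_ll\lambda/n_l<1$ and $n_l\sum_{m>l}m/n_m\to0$. Divide the positive integers into consecutive blocks of lengths $1,2,\dots$. Let $J$ give mass $\lambda/n_l$ to each point of the $l$th block, and its remaining mass to zero. By (3.5) and Fatou's lemma,

$$\liminf_l\tau_{n_l,k}\ge\sum_{i\ge1}\frac{\lambda^k}{k!}e^{-i\lambda}=\beta_k .$$

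With (3.12), this completes the proof. □

**PROOF OF THEOREM 2.2.** (i) The normal case follows from Hall's theorem, and the nonelementary case from Theorem 2.1.

Suppose $G$ is elementary with $\sigma>0$ and $k\ge1$, and let $\varepsilon_m\to0$. By (3.3) and Lemma 3.4, for $m\le n\le2m$ and outside an event of uniformly vanishing probability, $E_n(\varepsilon_m)$ implies

$$M_n=\{\max|a_j|+o(1)\}\,s_m\sqrt n,$$

with a nonrandom bound on the $o(1)$ term. A given value of $M_n$ satisfies this for only $o(m)$ integers $n\in[m,2m]$. The expected number of distinct values among $M_m,\dots,M_{2m}$ is at most $1+\sum_{m<n\le2m}n^{-1}\le2$. Hence $\sum_{n=m}^{2m}p_n(\varepsilon_m)=o(m)$. As $\varepsilon_m$ was arbitrary,

$$\lim_{\varepsilon\downarrow0}\limsup_m m^{-1}\sum_{n=m}^{2m}p_n(\varepsilon)=0 .$$

Summing over dyadic blocks gives $\pi_{\log}=0$.

When $\sigma=0$, the upper bound follows from (3.9), (3.10) and the second bound of Lemma 3.3. For $k=1$ it is attained by Hall's theorem.

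For $k\ge2$, use the population in (3.12) with $P(J\ge j)=q^j$, and put $L=\log(1/q)$. Dominated convergence in (3.5) gives the familiar formula (see [3, 8])

$$\tau_{n,k}=g(\log n)+o(1),\qquad g(s)=\frac{(1-q)^k}{k!}\sum_{j\in\mathbb Z}\exp\{k(s-jL)-e^{s-jL}\}.$$

The function $g$ is positive, continuous and periodic, with mean $(1-q)^k/(kL)$. Choosing $q$ to attain $\gamma_k$ proves both attainment and $\underline\pi>0$.

We can now verify Remarks 2.3 and 2.4. The $m$th Fourier coefficient of $g$ has modulus $(1-q)^k|\Gamma(k+2\pi im/L)|/(k!L)$. Take $G$ Poisson with mean 2, and $L=2\pi/5$. Since $|\Gamma(2+iy)|^2=(1+y^2)\pi y/\sinh\pi y$,

$$\min g\ge0.2036\Big\{1-2\sum_{m\ge1}|\Gamma(2+5mi)|\Big\}\ge0.2036\,(1-0.0223)>0.199 .$$

This proves (2.3). For $k=1$, put $r_j=1-q^j$. Then

$$\tau_{n,1}\ge q\sum_{j\ge1}n(r_j-r_{j-1})r_j^{n-1}\ge q\sum_{j\ge1}(r_j^n-r_{j-1}^n)=q .$$

The tail of $X$ drops by the factor $q$ at each $b_j$, so it is not slowly varying.

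(ii) This extends the necessity half of O'Brien's theorem [15] on convergence in probability of the ratio of maximum to sum. Let $p=\underline\pi(F,\Phi)>0$. We may assume $Y$ is unbounded. Choose $C$ with $e^{-C}<p/4$, and fix $\delta>0$. By (3.2) and (3.3), for small $\varepsilon$ and large $n$ we have $M_n^2\le\delta\sum Y_i^2$ on $E_n(\varepsilon)$.

For large $x$, take $n=\lceil C/P(|Y|>x)\rceil$. With probability at least $p/2$, both $E_n(\varepsilon)$ and $M_n>x$ hold, and then

$$\delta^{-1}\le\sum Y_i^2/M_n^2\le\sum\min(Y_i^2/x^2,1).$$

Taking expectations,

$$\frac p{2\delta}\le(C+1)\frac{E\min(Y^2,x^2)}{x^2P(|Y|>x)}.$$

Since $\delta$ is arbitrary, Lévy's criterion holds.

(iii) By (i), $G$ is elementary with $\sigma=0$. Also $Y$ is unbounded, since otherwise the bootstrap is asymptotically normal. Suppose $E|Y|^\delta<\infty$, so that $\psi(z)=P(|Y|>e^z)\le Ce^{-\delta z}$.

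Let $T_n$ be the difference between the $k$th and $(k+1)$th largest of $\log^+|Y_1|,\dots,\log^+|Y_n|$. Then

$$ET_n=\int_0^\infty\binom nk\psi(z)^k\{1-\psi(z)\}^{n-k}dz .$$

The integrand is at most $n\psi(z)$. Together with the identity in (3.6), this gives

$$\sum_{k<n\le m}\frac{ET_n}n\le\int_0^\infty\min\{1,m\psi(z)\}\,dz\le\delta^{-1}\log m+O(1).$$

Fix $L>0$. The $(k+1)$th largest $|Y_i|$ tends to infinity. So by (3.3), $p_n(\varepsilon)\le P(T_n>L)+o(1)$ for small $\varepsilon$. Markov's inequality yields $\pi_{\log}\le1/(\delta L)$ for every $L$, a contradiction. □

**PROOF OF THEOREM 2.3.** We begin with an observation. Suppose that along a sequence of sample sizes there exist samples with $\Delta_n\to0$. Pass to a subsequence on which their profiles converge. By Lemma 3.1:

**(3.13)** Along a subsequence, $S_n$ can be normalized to converge in law to some $G_\alpha$.

Along that subsequence, $D_n(G_\alpha)\to0$ uniformly on $\{\Delta_n\le\varepsilon_n\}$, because the uniform distance dominates the Lévy distance.

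(i) By (3.13) and the uniform bound in Theorem 2.1, every subsequence has a further subsequence on which the normalized sum converges to one of Hall's three types. We must exclude the two Poisson types. By reflection it suffices to treat one.

Call a sequence of sample sizes and populations *Poissonian* if its normalized sums converge to the unit Poisson law. Let $p^*$ be the supremum of $\limsup P(\Delta_n\le\varepsilon_n)$ over all Poissonian sequences and all $\varepsilon_n\to0$. We show that $p^*\le1/e$.

Take such a sequence, and pass to a subsequence on which $P(\Delta_n\le\varepsilon_n)$ converges to its upper limit $p$. After an affine change, each population has median zero and the norming scale is 1. Call an observation *large* if its modulus exceeds $1/2$, and *small* otherwise. By (3.1), the number $K$ of large observations is asymptotically unit Poisson, and each of them is $1+o_p(1)$. Because the median is zero, (3.1) also gives $nE(X^2;|X|\le1/2)\to0$.

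Let $F_n'$ be the conditional law of a small observation. Let $H_n'$ be its $n$-fold convolution, and $\mu_n$ the mean of $H_n'$. Then $S_n=\mu_n+K+o_p(1)$, and $S_n$ has law $H_n'$ given $K=0$.

For a distribution function $H$, put $\Lambda H=\min(eH,1)$. Considering arguments below and above $\mu_n+1/2$ separately, we find

$$\|\Lambda H_n-H_n'\|\to0. \tag{3.14}$$

The map $\Lambda$ commutes with increasing affine changes of variable, so $\rho(\Lambda H,\Lambda\tilde H)\le e\rho(H,\tilde H)$ for all $H,\tilde H$.

Write $\hat H_n'$ for the bootstrap distribution function of an $n$-sample from $F_n'$. There are three cases.

- Given $K=l\ge2$, the profile tends in probability to that of the Poisson law with mean $l$. This is not the unit Poisson type, so the conditional probability of $\Delta_n\le\varepsilon_n$ tends to zero.
- Given $K=0$, the function $\hat H_n$ is distributed as $\hat H_n'$.
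- Given $K=1$, the small observations have sum of squares $o_p(1)$. The argument for (3.14) then applies to the resample. It shows that $\Lambda\hat H_n$ is uniformly within $o_p(1)$ of the distribution function of the sum of $n$ draws from the $n-1$ small observations. Append to these one independent observation from $F_n'$. Lemma 3.5 and exchangeability give $\|\Lambda\hat H_n-\hat H_n'\|=o_p(1)$. By (3.14), $\Delta_n\le\varepsilon_n$ now entails $\rho(\hat H_n',H_n')\le e\varepsilon_n+o_p(1)$.

Hence, for some $\varepsilon_n'\to0$,

$$p\le e^{-1}\big[P\{\rho(\hat H_n',H_n)\le\varepsilon_n'\}+P\{\rho(\hat H_n',H_n')\le\varepsilon_n'\}\big]+o(1).$$

If $\rho(H_n,H_n')>2\varepsilon_n'$ infinitely often, the two events are disjoint for those $n$, and $p\le1/e$. Otherwise the sequence $F_n'$ is itself Poissonian. Both events then imply $\rho(\hat H_n',H_n')\le3\varepsilon_n'$, which for large $n$ excludes constant samples. In this case $p\le2p^*/e$.

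Thus $p^*\le\max(1/e,\,2p^*/e)$. Since $2/e<1$, we conclude that $p^*\le1/e$.

Only normal limits remain, so $\rho(H_n,\Phi)\to0$. Normalize again to median zero and unit norming scale. By (3.1) and Chebyshev's inequality, $M_n\to0$ and $V\to1$ in probability. The profile therefore tends to zero in probability, and Lemma 3.1 gives $\Delta_n\to0$ in probability.

(ii) Use step (iv) of the proof of Theorem 2.1, with $k=1$ and $\sigma=a_1=2^{-1/2}$. The limit of $S_{n_l}/c_l$ is not normal. By (3.11), for suitable $\varepsilon_n\to0$ the probability in question has lower limit at least $1/e$. By part (i), its upper limit is at most $1/e$.

(iii) Suppose the assertion fails. Then the infimum of $\Delta_n$ over samples tends to zero, so (3.13) applies to every sequence of sample sizes.

Suppose one of the resulting limits $G_\alpha$ is not normal. Along the relevant sequence $\phi_n^n\to\phi$, where $\phi_n$ is the characteristic function of an affine image of $X$, and $\phi$ is that of $G_\alpha$. Since $\phi$ has no zeros, $\phi_n^{\lfloor tn\rfloor}\to\phi^t$ for $0<t<1$.

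Take $t$ irrational. Along the sample sizes $\lfloor tn\rfloor$, the normalized sum converges to a law whose Lévy measure has an atom of irrational mass. This law has the type of no $G_{\alpha'}$, contradicting (3.13) and convergence of types. Hence every limit in (3.13) is normal, $\rho(H_n,\Phi)\to0$, and $F$ is attracted to the normal law. □
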